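# Block Iterative Methods for Nonlinear Sectorial and Feedback-Type Equations without Global Lipschitz Constants

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how many evaluations of single blocks $F_i$ are needed to solve a nonlinear equation $F(x)=0$ with $n$ blocks. Let $F$ be continuously differentiable and $\mu$-strongly monotone, and let the phases of its Jacobians lie in $[-\delta/2,\delta/2]$ for a fixed $\delta<\pi$. Let $\bar\ell$ be the average Lipschitz constant of a block in its own variable. We give a randomized method that reduces the root-mean-square error by a factor $\varepsilon$ with
$$n\,(\bar\ell/\mu)^{\pi/(2\pi-\delta)}\log(1/\varepsilon)$$
block evaluations, up to a factor polylogarithmic in $n\bar\ell/\mu$. The global Lipschitz constant, which can be of order $n\bar\ell$, does not enter. This extends the guarantee of accelerated coordinate descent to maps without a potential. Up to the polylogarithmic factor, it is optimal among linear-span methods when the block dimension is unrestricted. The key result is that the resolvent of a map with small block gains can be approximated by solving on a random subset of the blocks. We also obtain bounds for Lipschitz monotone maps with an error bound, and for nonlinear feedback equations under a small phase condition.

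**Keywords:** Feedback-type equation, small phase condition, monotone operator, coordinate method, resolvent, oracle complexity.

## 1 Introduction

Large interconnected systems are specified node by node. Computing their response leads to feedback-type equations
$$u_1+H(u_2)=w_1,\qquad u_2-G(u_1)=w_2, \tag{1}$$
and, more generally, to equations $F(x)=0$ with $F=(F_1,\dots,F_n)$. The natural unit of work is a *block evaluation*: computing one $F_i$ at one point.

Xie, Chen and Qiu [1] gave an iterative method for (1) when $G$ and $H$ are matrices satisfying the small phase condition. Phases guarantee its convergence, but its step size and rate involve global gains. They name faster convergence, optimization problems and operators as directions for further work. We ask how much of the global gain information a phase condition makes unnecessary, including for nonlinear maps.

For zero phase the answer is known. If $F$ is the gradient of a $\mu$-strongly convex function and $F_i$ is $\ell_i$-Lipschitz in $x_i$ alone, accelerated coordinate descent needs about $n\sqrt{\bar\ell/\mu}\,\log(1/\varepsilon)$ evaluations, where $\bar\ell$ is the mean of the $\ell_i$ [2, 3]. See [4] for a refinement when the $\ell_i$ differ. These analyses use the potential to measure the progress of each step.

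Without a potential, the block and variance-reduced methods known to us use global cocoercivity, or Lipschitz constants with respect to all variables [5–9]. Wei, Cai and Diakonikolas [10] remark that Lipschitz conditions in a block's own variable do not suit general variational inequalities without further assumptions. The distinction matters: in Example 1, $\bar\ell/\mu$ is bounded, whereas each $F_i$ has Lipschitz constant at least $\sqrt n$ and $F$ has Lipschitz constant at least $n/2$.

We show that a bound on the Jacobian phases is a sufficient further assumption. There are three contributions.

1. If each block of $F$ satisfies a cocoercivity inequality with a small constant, solving on a random subset of blocks approximates the value of $F$ at the resolvent on *all* blocks (Theorem 1). Recursion then computes resolvents, at the scale of the average block gain, with almost linear cost (Theorem 2).
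2. For strongly monotone $C^1$ maps with Jacobian phases in $[-\delta/2,\delta/2]$, $\delta<\pi$, we obtain the bound in the abstract (Theorem 3). A lower bound matches it up to logarithms for linear-span methods with unrestricted block dimension (Theorem 5).
3. For Lipschitz monotone maps with an error bound, we obtain a cost linear in an average of blockwise constants, up to a factor $n^{o(1)}$ and logarithms (Theorem 4). This applies to (1) when $G$ and $H$ have bounded phases and diagonal gains (Theorem 6).

Several ingredients come from other settings. Theorem 1 uses leave-one-out stability, as in learning theory [11, 12]. Recursive subsampling is used for matrices in [13], and accelerating a recursion to make its cost summable is the principle of multilevel preconditioning [14, 15]. For matrices, the exponent $\pi/(2\pi-\delta)$ comes from polynomial approximation on a sector; see [16–18] for related results. The nonlinear outer iteration that we need is constructed in Appendix A. It draws on multiplier factorization [19], Hilbert-transform phases [20] and fractional dynamics [21].

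Section 2 collects preliminaries, and Section 3 develops the sampled resolvent. Section 4 treats sectorial and monotone equations, and Section 5 treats (1). Section 6 concludes.

*Notation:* $E=E_1\oplus\dots\oplus E_n$ is an orthogonal sum of nonzero real separable Hilbert spaces, with $n\ge3$ in the complexity bounds. The projection onto the blocks in $S$ is $P_S$, and $\mathrm j=\sqrt{-1}$. For random $X$, put $\|X\|_{\mathbb E}=(\mathbb E\|X\|^2)^{1/2}$. For two points $x,x'$, write $\Delta x=x-x'$ and $\Delta F=F(x)-F(x')$. Positive constants $C,c$ are absolute, while $C_\delta,c_\delta$ depend only on $\delta$. Throughout, $0<\varepsilon\le1/2$ and
$$p=\frac{\pi}{2\pi-\delta}.$$
Algorithms are given the constants in their hypotheses. Every subroutine uses fresh randomness, so its guarantee holds conditionally on the past.

## 2 Preliminaries

A map $F:E\to E$ is *monotone* if $\langle\Delta F,\Delta x\rangle\ge0$, and *$\mu$-strongly monotone* if $\langle\Delta F,\Delta x\rangle\ge\mu\|\Delta x\|^2$.

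**Definition 1.** Let $0\le\delta\le\pi$. A $C^1$ map $F$ is *$\delta$-sectorial* if, for every $x$, the numerical range of the complexified Jacobian $F'(x)$ lies in $\{re^{\mathrm j\phi}:r\ge0,\ |\phi|\le\delta/2\}$. It has *diagonal gains* $\ell_i$ if $\langle v,F'(x)v\rangle\le\ell_i\|v\|^2$ for all $x$ and all $v\in E_i$.

Singular Jacobians are allowed. If $F_i$ is $\ell_i$-Lipschitz in $x_i$, then $\ell_i$ is a diagonal gain.

**Definition 2.** A map $F$ has *block gains* $L_i>0$ if, for all pairs of points and all $i$,
$$\|\Delta F_i\|^2\le L_i\langle\Delta F,\Delta x\rangle. \tag{2}$$

Such a map is monotone and $(\sum_iL_i)$-Lipschitz. A phase bound converts diagonal gains into block gains.

**Lemma 1.** *If $F$ is $\delta$-sectorial with $\delta<\pi$ and has diagonal gains $\ell_i>0$, then it has block gains $\ell_i\sec^2(\delta/2)$.*

**Proof.** We have $\Delta F=A\Delta x$, where $A$ is the mean of $F'$ along the segment. It inherits both hypotheses. Fix $v\in E_i$ and compress $A$ to the span of $v$ and $\Delta x$. The phase bound lets us write the compression as $R^{1/2}(I+K)R^{1/2}$, where $R\ge0$ is its symmetric part and $K$ is skew with $\|K\|\le\tan(\delta/2)$. Hence
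$$|\langle v,A\Delta x\rangle|^2\le\sec^2(\delta/2)\,\langle v,Av\rangle\langle\Delta x,A\Delta x\rangle.$$
Maximize over unit vectors $v$. ∎

For monotone Lipschitz $F$ and $\lambda>0$, the *resolvent* $J_\lambda(z)$ is the unique $y$ with $y+F(y)/\lambda=z$. Put $F^\lambda=F\circ J_\lambda$.

**Lemma 2.** *Let $F$ be monotone and $M$-Lipschitz.*

*(i) $J_\lambda$ is nonexpansive and $\|\Delta F^\lambda\|^2\le\lambda\langle\Delta F^\lambda,\Delta z\rangle$.*

*(ii) $\|F^\lambda(z)\|\le\|F(z)\|\le(1+M/\lambda)\|F^\lambda(z)\|$.*

*(iii) If $F$ is $\delta$-sectorial, so is $F^\lambda$.*

**Proof.** Parts (i) and (ii) are standard [22]. For (iii), the Jacobian of $F^\lambda$ is $A(I+A/\lambda)^{-1}$ with $A=F'(J_\lambda(z))$. Its quadratic form at $(I+A/\lambda)\zeta$ equals $\zeta^*A\zeta+\|A\zeta\|^2/\lambda$, which lies in the sector. ∎

**Lemma 3** ([23]). *Let $J$ be nonexpansive with fixed point $x^\star$, and let $z_{k+1}=\frac1{k+2}z_0+\frac{k+1}{k+2}J(z_k)$. Then $\|z_k-J(z_k)\|\le2\|z_0-x^\star\|/(k+1)$.*

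## 3 Sampled Resolvents and a Multilevel Iteration

### 3.1 Solving on a random subset of blocks

Let $F$ have $m$ blocks, and let the integer $\lambda\ge2$ divide $m$. Split the blocks into groups of size $\lambda$. Form $S$ by choosing one block from each group, uniformly and independently.

Fix $z$. For any set $U$ of blocks, let $y^U$ solve
$$y=z-P_UF(y). \tag{3}$$
With $y=z+\xi$, this is the strongly monotone equation $\xi+P_UF(z+\xi)=0$ on the blocks in $U$. It has a unique solution.

**Theorem 1.** *Suppose that all block gains of $F$ are at most $L\le1/4$. Then*
$$\|F(y^S)-F^\lambda(z)\|_{\mathbb E}\le4\sqrt L\,\|F^\lambda(z)\|,\qquad \|y^S-z\|_{\mathbb E}\le\frac2{\sqrt\lambda}\|F^\lambda(z)\|.$$

**Proof.** Put $g=F(y^S)$ and $g^\star=F^\lambda(z)$.

First remove one block $i\in S$. With $U=S\setminus\{i\}$ and $g'=F(y^U)$, equations (3) and (2) give
$$D:=\langle g-g',y^S-y^U\rangle=-\|P_U(g-g')\|^2-\langle g_i-g_i',g_i\rangle\le\sqrt{LD}\,\|g_i\|.$$
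Thus $D\le L\|g_i\|^2$. Using (2) again,
$$\|g_k-g_k'\|\le L\|g_i\|\quad\text{for every block }k. \tag{4}$$

Let $i(k)$ be the block chosen from the group of $k$, and define $h_k=F_k(y^{S\setminus\{i(k)\}})$. Then $h_k$ is independent of the event $k\in S$, which has probability $1/\lambda$. Consequently the two semi-inner products
$$(a,b)_1=\mathbb E\langle a,b\rangle,\qquad(a,b)_2=\lambda\,\mathbb E\langle P_Sa,b\rangle$$
agree on the span of $h$ and $g^\star$. Denote their seminorms by $|\cdot|_1,|\cdot|_2$, and put $s=|g|_2$. By (4),
$$|g-h|_1\le Ls,\qquad|g-h|_2\le Ls.$$

Since $y^S-J_\lambda(z)=g^\star/\lambda-P_Sg$, monotonicity gives $(g-g^\star,g)_2\le(g-g^\star,g^\star)_1$. Therefore
$$\begin{aligned}|g-g^\star|_2^2&\le(g-g^\star,g^\star)_1-(g-g^\star,g^\star)_2\\&=(g-h,g^\star)_1-(g-h,g^\star)_2\le2Ls\|g^\star\|.\end{aligned}$$
In particular $s\le\|g^\star\|+(s\|g^\star\|/2)^{1/2}$, which forces $s\le2\|g^\star\|$. This proves the second claim, because $\|y^S-z\|_{\mathbb E}=s/\sqrt\lambda$. Finally,
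$$|g-g^\star|_1\le|g-h|_1+|h-g^\star|_2\le2Ls+|g-g^\star|_2\le(4L+2\sqrt L)\|g^\star\|,$$
and $4L\le2\sqrt L$. ∎

Neither estimate depends on $m$, although the Lipschitz constant of $F$ can be as large as $mL$.

### 3.2 A multilevel iteration for the resolvent equation

Consider
$$x+F(x)=0. \tag{5}$$

**Definition 3.** A *halving* is a randomized procedure that, from any $x_0$, returns $x$ with $\|x+F(x)\|_{\mathbb E}\le\frac12\|x_0+F(x_0)\|$. A *$(\lambda,\eta)$-step* is a randomized procedure that, from any $z$, returns $y$ and $F(y)$ with
$$\|F(y)-F^\lambda(z)\|_{\mathbb E}\le\eta\|F^\lambda(z)\|,\qquad\|y-z\|_{\mathbb E}\le3\lambda^{-1/2}\|F^\lambda(z)\|.$$

The next two lemmas construct each procedure from the other.

**Lemma 4.** *In the setting of Theorem 1, a $(\lambda,5\sqrt L)$-step can be made with $m$ block evaluations and $\lceil2\log_2m\rceil$ halvings for the map $\xi\mapsto P_SF(z+\xi)$. This map has $m/\lambda$ blocks and block gains at most $L$. It is $\delta$-sectorial if $F$ is.*

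**Proof.** The assertions about the restricted map follow from the definitions. Start the halvings at $\xi=0$. By Lemma 2(ii), the initial residual is at most $(1+mL/\lambda)\|g^\star\|\le m\|g^\star\|$. The final residual $\varrho$ thus satisfies $\|\varrho\|_{\mathbb E}\le\|g^\star\|/m$.

Return $y=z+\xi$ and evaluate $F(y)$. Taking differences between $y$ and $y^S$, we have $\langle\varrho,\Delta y\rangle=\|\Delta y\|^2+\langle\Delta F,\Delta y\rangle$. Hence $\|\Delta y\|\le\|\varrho\|$ and, by (2), $\|\Delta F\|\le\sqrt{mL}\,\|\varrho\|$. Add these errors to those of Theorem 1. ∎

**Lemma 5.** *Let $F$ be monotone and Lipschitz, and let $256\le\lambda_0\le\lambda$.*

*(i) A halving can be made with $C\lambda\log\lambda$ steps of type $(\lambda,1/(16\lambda))$.*

*(ii) If $F$ is $\delta$-sectorial with $\delta<\pi$, a halving can be made with one $(\lambda_0,1/16)$-step and*
$$N\le C_\delta\lambda_0^3\lambda^p\log^6\lambda \tag{6}$$
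*steps of type $(\lambda,c_\delta\lambda^{-5})$.*

**Proof.** Replacing $F$ by $x\mapsto x_0+F(x_0+x)$, assume $x_0=0$. Let $r=\|F(0)\|$, and let $x^\star$ solve (5). Then $\|x^\star\|\le r$, and for every $\lambda>0$,
$$J_\lambda\big((1-\lambda^{-1})x^\star\big)=x^\star,\qquad F^\lambda\big((1-\lambda^{-1})x^\star\big)=-x^\star. \tag{7}$$

It suffices to find $\hat x$ with
$$\|\hat x-x^\star\|_{\mathbb E}\le r/(8\lambda_0). \tag{8}$$
Indeed, put $z=(1-\lambda_0^{-1})\hat x$. By (7) and Lemma 2(i),
$$\|z+F^{\lambda_0}(z)\|_{\mathbb E}\le r/8+r/\lambda_0,\qquad\|F^{\lambda_0}(z)\|_{\mathbb E}\le9r/8.$$
A $(\lambda_0,1/16)$-step at $z$ then gives
$$\|y+F(y)\|_{\mathbb E}\le\Big[\tfrac18+\tfrac1{256}+\big(\tfrac3{16}+\tfrac1{16}\big)\tfrac98\Big]r\le r/2.$$

For (i), take $\lambda_0=\lambda$. Put $z_k=(1-\lambda^{-1})x_k$ and $x_{k+1}=z_k-F(y_k)/\lambda$, where $y_k$ is returned by a step at $z_k$. By (7), the errors $e_k=\|x_k-x^\star\|_{\mathbb E}$ satisfy
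$$e_{k+1}\le(1-\lambda^{-1})e_k+\frac{r+\lambda e_k}{16\lambda^2}.$$
Thus $e_k\le(1-\frac{15}{16\lambda})^kr+\frac r{15\lambda}$, and (8) holds after $C\lambda\log\lambda$ steps.

For (ii), Appendix A establishes (8) with the stated number of steps. ∎

Write $\Xi(n)=\exp(C\sqrt{\log n\,\log\log n})=n^{o(1)}$.

**Theorem 2.** *Let $F$ have block gains with $\sum_iL_i\le4n$. Then a halving can be made with $n\,\Xi(n)$ block evaluations. If $F$ is also $\delta$-sectorial with $\delta<\pi$, then $C_\delta n(\log n)^{C_\delta}$ evaluations suffice.*

**Proof.** We first reduce all block gains to a prescribed $L$. Replace block $i$ by $k_i\ge L_i/L$ copies, and set
$$(V\xi)_i=k_i^{-1/2}\sum_{t=1}^{k_i}\xi_{i,t},\qquad\tilde F(\xi)=V^*F(V\xi).$$
The map $\tilde F$ has block gains $L_i/k_i\le L$ and inherits sectoriality. Evaluating one of its blocks takes one block evaluation of $F$. Since $VV^*=I$, a halving for $\tilde F$ started at $V^*x_0$ yields a halving for $F$ with output $V\xi$. The total number of copies can be taken to be a power of two, $m_0\le2(n+4n/L)$.

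Let $\mathcal C(m)$ bound the cost of a halving for maps with $m$ blocks and gains at most $L$, where $m\le m_0$ is a power of two. For the second claim, we restrict to $\delta$-sectorial maps. Put $d=\lceil2\log_2m_0\rceil$.

Below, $\lambda$ and $\lambda_0$ are powers of two, at least $256$, and $L\le1/(2\lambda)$. If $m<\lambda$, the map is $\frac12$-Lipschitz. Then $x\mapsto-F(x)$ is a halving, and $\mathcal C(m)\le m$.

For the first claim, take $L=(80\lambda)^{-2}$. Lemmas 4 and 5(i) give
$$\mathcal C(m)\le C\lambda\log\lambda\,\big(m+d\,\mathcal C(m/\lambda)\big).$$
Hence $\mathcal C(m_0)\le m_0\lambda\,(Cd\log\lambda)^{1+\log m_0/\log\lambda}$, with $m_0\le Cn\lambda^2$. Choose $\log\lambda$ of order $\sqrt{\log n\log\log n}$.

For the second claim, take $5\sqrt L=c_\delta\lambda^{-5}$ with $c_\delta\le1$. Lemmas 4 and 5(ii) give
$$\mathcal C(m)\le(N+1)m+dN\,\mathcal C(m/\lambda)+d\,\mathcal C(m/\lambda_0).$$
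If $\lambda_0\ge4d$ and $\lambda\ge4dN$, induction yields $\mathcal C(m)\le2(N+1)m$.

Take $\lambda_0$ to be a large multiple of $\log n$, and $\lambda$ of order $(\log n)^{5/(1-p)}$. For $n$ above a threshold depending on $\delta$, we have $m_0\le n^2$, and (6) gives both conditions. Smaller $n$ are covered by the first claim. ∎

**Remark 1.** The phase bound is used twice. It supplies the block gains through Lemma 1. It also gives $p<1$, so that each level calls far fewer than $\lambda$ problems that are $\lambda$ times smaller.

## 4 Iterative Methods for Sectorial and Monotone Equations

We now state the main result.

**Theorem 3.** *Let $F$ be $\delta$-sectorial with $\delta<\pi$ and $\mu$-strongly monotone, with diagonal gains $\ell_i$. Let $x^\star$ be its zero, and put $\kappa=\frac1{n\mu}\sum_i\ell_i$. A randomized method returns $x$ with $\|x-x^\star\|_{\mathbb E}\le\varepsilon\|x_0-x^\star\|$ using at most*
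$$C_\delta\,n\,\kappa^{\pi/(2\pi-\delta)}\,\big(\log(n\kappa)\big)^{C_\delta}\log(1/\varepsilon)$$
*block evaluations.*

**Proof.** Put $K_0=\kappa\sec^2(\delta/2)\ge1$. Let $\mathcal R(K)$ bound the cost of a halving for $\delta$-sectorial maps with $\sum_iL_i\le Kn$. Theorem 2 bounds $\mathcal R(4)$.

For a map $\tilde F$ in this class and $\lambda\ge1\ge\eta$, a $(\lambda,\eta)$-step costs at most
$$n+\lceil\log_2((1+nK)/\eta)\rceil\,\mathcal R(K/\lambda). \tag{9}$$
To see this, apply that many halvings to $y+(\tilde F(y)/\lambda-z)=0$, starting at $z$. By Lemma 2(ii), the final residual is at most $\eta\|\tilde F^\lambda(z)\|/\lambda$ in $\|\cdot\|_{\mathbb E}$. It equals $\Delta y+\Delta\tilde F/\lambda$, with differences taken from the exact resolvent. By monotonicity, its norm bounds the norms of both summands. This gives both requirements of a step.

For $4<K\le K_0$, apply Lemma 5(ii) with $\lambda=\lambda_0K$. The logarithms in (9) are at most $d=C_\delta\log(nK_0\lambda_0)$. Choose $\lambda_0\ge\max\{256,4d^2\}$ with $\lambda_0\le C_\delta\log^2(nK_0)$. Then
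$$\mathcal R(K)\le AK^p+d\,\mathcal R(K/\lambda_0),$$
where $A=C_\delta n(\log(nK_0))^{C_\delta}\ge d\,\mathcal R(4)$. Since $p\ge1/2$, we have $d\lambda_0^{-p}\le1/2$. Induction gives $\mathcal R(K)\le2AK^p$ for $1\le K\le K_0$.

Finally, given $x_k$, consider $x+(F(x)/\mu-x_k)=0$. By Lemma 1, a halving for this equation costs at most $\mathcal R(K_0)$. By strong monotonicity, its solution is within $\frac12\|x_k-x^\star\|$ of $x^\star$. Its residual at $x_k$ is at most $nK_0\|x_k-x^\star\|$. Thus $\lceil\log_2(4nK_0)\rceil$ halvings give
$$\|x_{k+1}-x^\star\|_{\mathbb E}\le\tfrac34\|x_k-x^\star\|_{\mathbb E}.$$
Repeat $C\log(1/\varepsilon)$ times. ∎

The first claim of Theorem 2 needs no phase bound. It therefore also covers maps with lossless coupling.

**Theorem 4.** *Let $F$ be monotone and satisfy*
$$\|\Delta F_i\|^2\le L_i\langle\Delta F,\Delta x\rangle+M_i^2\|\Delta x\|^2,\qquad L_i,M_i\ge0. \tag{10}$$
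*Suppose that $F(x^\star)=0$ and $\mu\|x-x^\star\|\le\|F(x)\|$ for all $x$, with $\mu>0$. Put $\Lambda=\frac1n\sum_iL_i+(\frac1n\sum_iM_i^2)^{1/2}$. Then the accuracy in Theorem 3 is reached with at most*
$$n\,\Xi(n)\,(1+\Lambda/\mu)\log(2+\Lambda/\mu)\log(1/\varepsilon)$$
*block evaluations.*

**Proof.** The point $J_{2\Lambda}(z)$ solves $y+\tilde F(y)=0$, where $\tilde F(y)=y-2z+F(y)/\Lambda$. By (10), $\tilde F$ has block gains $2(1+L_i/\Lambda+M_i^2/\Lambda^2)$, whose sum is at most $4n$.

Also $F$ is $2n\Lambda$-Lipschitz, so the residual at $y=z$ is at most $2n\|z-x^\star\|$. Hence $\lceil\log_2(2n/\eta)\rceil$ halvings from Theorem 2 compute $J_{2\Lambda}(z)$ with root-mean-square error at most $\eta\|z-x^\star\|$.

Apply Lemma 3 to $J=J_{2\Lambda}$ with $k=\lceil16\Lambda/\mu\rceil$, and put $r=\|z_0-x^\star\|$. The exact iterates stay within $r$ of $x^\star$, and
$$\|J(z_k)-x^\star\|\le(2\Lambda/\mu)\|z_k-J(z_k)\|\le r/4.$$
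Each approximate resolvent increases the deviation from the exact iterates from $e$ to at most $e+\eta(r+e)$. With $\eta=1/(5(k+1))$, the final deviation is at most $((1+\eta)^{k+1}-1)r\le r/4$. The error is therefore halved. Restart $\lceil\log_2(1/\varepsilon)\rceil$ times. ∎

A possibly randomized method started at $x_0=0$ is a *linear-span method* if the $i$th block of each query point, and of the output, lies in the span of the earlier answers for block $i$. The methods above are of this type.

**Theorem 5.** *Let $0\le\delta\le\pi$ and $\kappa=\ell/\mu\ge17$. There is an affine, $\delta$-sectorial, $\mu$-strongly monotone and $\ell$-Lipschitz map on $n$ infinite-dimensional blocks for which every linear-span method with $\|x-x^\star\|_{\mathbb E}\le\varepsilon\|x^\star\|$ makes at least $\frac19n\kappa^p\log(1/\varepsilon)$ block evaluations in expectation.*

**Proof.** See Appendix B. ∎

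In this model, Theorem 3 is thus optimal up to logarithmic factors. Taking $\delta=\pi$ shows that Theorem 4 is optimal up to $\Xi(n)\log(2+\Lambda/\mu)$.

## 5 Feedback Equations under Small Phase Condition

Let $G,H$ be quasi-sectorial complex matrices satisfying the small phase condition. The opposite rotations $e^{\mathrm j\phi_0}G$ and $e^{-\mathrm j\phi_0}H$ used in [1] can place all their phases in $(-\pi/2,\pi/2)$. Viewed as real maps, both are then $\delta$-sectorial for some $\delta<\pi$. We use this normalized condition for nonlinear maps.

**Theorem 6.** *Let $G,H:E\to E$ be $\delta$-sectorial with $\delta<\pi$, both with diagonal gains $\ell_i>0$ of mean $\bar\ell$. Then (1) has a unique solution $u^\star$, which is a Lipschitz function of $(w_1,w_2)$.*

*Let $1/\mu$ bound this closed-loop Lipschitz constant, and put $\kappa=1+(1+\bar\ell\sec^2(\delta/2))/\mu$. A randomized method returns $u$ with $\|u-u^\star\|_{\mathbb E}\le\varepsilon\|u^\star\|$ using at most*
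$$n\,\Xi(n)\,\kappa\log(1+\kappa)\log(1/\varepsilon)$$
*evaluations of blocks of $G$ and $H$.*

**Proof.** Define
$$F(u)=\big(G(u_1)-u_2+w_2,\ u_1+H(u_2)-w_1\big),$$
and group the $i$th blocks of its two components together. The cross terms cancel, so
$$\langle\Delta F,\Delta u\rangle=\langle\Delta G,\Delta u_1\rangle+\langle\Delta H,\Delta u_2\rangle.$$
By Lemma 1, $F$ is monotone and satisfies (10) with $L_i=2\ell_i\sec^2(\delta/2)$ and $M_i=\sqrt2$.

With $D=n\bar\ell\sec^2(\delta/2)$, we also have
$$\|\Delta u\|\le\|\Delta F\|+\|(\Delta G,\Delta H)\|\le\|\Delta F\|+(D\|\Delta F\|\|\Delta u\|)^{1/2}.$$
Hence $\|\Delta u\|\le(2+D)\|\Delta F\|$. This gives uniqueness and Lipschitz dependence. It also shows that the zeros of $F+\nu I$ are bounded and Cauchy as $\nu\downarrow0$, which gives existence.

Every $u$ solves (1) for inputs at distance $\|F(u)\|$ from $(w_1,w_2)$. Thus $\mu\|u-u^\star\|\le\|F(u)\|$, and Theorem 4 applies. ∎

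**Remark 2.** In network models such as that of [1], $G$ is block diagonal. Suppose that its blocks can be inverted locally, and that $G^{-1}$ is $\delta$-sectorial and strongly monotone with finite diagonal gains. Then the accelerated bound of Theorem 3 applies to $G^{-1}(u_2-w_2)+H(u_2)=w_1$.

**Example 1.** Let $V\in\mathbb R^{2\times n}$ have unit columns and $VV^*=\frac n2I$. Put
$$\Psi(y)=(y_1+\tanh y_2,\ y_2-\tanh y_1),\qquad F(x)=x+V^*\Psi(Vx)-w_1.$$
This comes from (1) with $G=I$, $w_2=0$ and a nonlinear coupling that is not a gradient.

The off-diagonal entries of $\Psi'$ are $a$ and $-b$, with $a,b\in(0,1]$. The tangent of its largest phase is $(a+b)/\sqrt{4-(a-b)^2}\le1$. So we may take $\delta=\pi/2$, $\mu=1$ and $\ell_i=5/2$.

On the other hand, $\|F'(0)\|\ge n/2$, and every row of $F'(0)$ has norm $\sqrt{n+3}$. The usual extragradient bound is therefore of order $n^2\log(1/\varepsilon)$ scalar evaluations. Theorem 3 gives $n\operatorname{polylog}(n)\log(1/\varepsilon)$ without using the low-rank structure.

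## 6 Conclusion

For strongly monotone equations whose Jacobian phases stay away from $\pm\pi/2$, the average diagonal gain can replace the global Lipschitz constant in the evaluation complexity. The phase bound determines the exponent of the resulting condition number.

Our bounds count evaluations rather than arithmetic, and they require the hypotheses on the whole space. Their constants and logarithmic powers are large. It remains open whether $\Xi(n)$ can be removed in Theorems 4 and 6, and whether a single-loop method attains the bound of Theorem 3.

## Appendix A: Proof of Lemma 5(ii)

The notation introduced here is local. For signals on $\mathbb R$, let $\|f\|_2$ be the $L^2$ norm, and put
$$|f|_s^2=\frac1{2\pi}\int|\xi|^{2s}\|\hat f(\xi)\|^2d\xi.$$
The operator $|\partial|$ has symbol $|\xi|$. Let $\mathcal I^s$ denote causal convolution with $t^{s-1}/\Gamma(s)$.

**Lemma 6.** *Let $\varphi$ be Lipschitz and $\delta$-sectorial, with $\delta<\pi$ and $\varphi(0)=0$. For $U\in H^1(\mathbb R;E)$,*
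$$\Big|\int\langle\varphi(U),\dot U\rangle dt\Big|\le\tan(\delta/2)\int\langle\varphi(U),|\partial|U\rangle dt.$$

**Proof.** Both sides are continuous on $H^1$, so assume $\hat U\in C_c^\infty(\mathbb R\setminus\{0\})$. The harmonic extension $Y(\cdot,s)=e^{-s|\partial|}U$ then decays rapidly. With $A=\varphi'(Y)$, integration by parts over $s>0$ gives
$$\int\langle\varphi(U),\dot U\rangle=\iint\big(\langle AY_t,Y_s\rangle-\langle AY_s,Y_t\rangle\big),$$
$$\int\langle\varphi(U),|\partial|U\rangle=\iint\big(\langle AY_t,Y_t\rangle+\langle AY_s,Y_s\rangle\big).$$
The integrands are $-\operatorname{Im}\zeta^*A\zeta$ and $\operatorname{Re}\zeta^*A\zeta$ for $\zeta=Y_t+\mathrm jY_s$. Apply the phase bound pointwise. ∎

We now prove (8).

*The iteration.* Put $B(x)=x+F^\lambda((1-\lambda^{-1})x)$ and $\varphi=B-B(0)$. By (7) and Lemma 2, $B(x^\star)=0$, $\|B(0)\|\le r$, the map $B$ is $\delta$-sectorial, and
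$$\langle\Delta B,\Delta x\rangle\ge\max\{\|\Delta x\|^2,\ \|\Delta B\|^2/\lambda\}. \tag{A.1}$$
One $(\lambda,\eta)$-step gives an estimate $\tilde B(x)$ of $B(x)$ with root-mean-square error at most $\eta(r+\lambda\|x\|)$.

Set
$$\theta=\frac{\pi-\delta}{8\log\lambda},\quad\beta=\frac\delta2+\theta,\quad a=1-\frac\beta\pi,\quad\gamma=2a-\frac{2\theta}\pi,\quad\sigma=\frac{\gamma-1}2.$$
Then $\frac12<a<1$, $1<\gamma<2-\theta$, $0<\gamma-a<1$ and $\lambda^{1/\gamma}\le2\lambda^p$.

Let $T\ge4$ and $1/h$ be integers, chosen below, and let $I_k=[kh,(k+1)h)$. We construct a step function $w$, supported in $[0,T]$, together with $u=\mathcal I^\gamma w$. For $k=0,\dots,T/h-1$, draw $\tau_k$ uniformly from $I_{k-1}$ and set
$$w=-\tilde B(u(\tau_k))\quad\text{on }I_k.$$
This is explicit, because $u$ is already determined on $I_{k-1}$. The output $\hat x$ is the mean of $u$ over $[1,T-1]$.

*An energy inequality.* Fix a realization and let $v=1_{[0,T]}\mathcal I^{\gamma-a}w$. This function has bounded variation and compact support, so $\|\hat v(\xi)\|=O(1/(1+|\xi|))$. Define
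$$\hat q=(-\mathrm j\xi)^{1-a}\hat v,\qquad\hat W=(\mathrm j\xi)^{\gamma-a}\hat v.$$
Since $a<1$ and $\gamma+1-2a<1$, both $|q|_{-1/2}$ and $|q|_\sigma=|W|_{-\sigma}$ are finite. In particular $q\in H^\sigma$.

The anticausal derivative $q$ vanishes on $(T,\infty)$. The causal derivative $W$ equals $w$ on $(-\infty,T)$. Hence $w$ and $W$ have the same pairing with every $f\in H^\sigma$ that vanishes on $(T,\infty)$, as follows by translating $f$ slightly to the left and passing to the limit. For such $f$, Plancherel's formula gives
$$\Big|\int\langle w,f\rangle\Big|\le|q|_\sigma|f|_\sigma,\qquad\int\langle w,q\rangle=\sin\theta\,|q|_\sigma^2. \tag{A.2}$$
The identity uses $\cos((\gamma+1-2a)\pi/2)=\sin\theta$.

For a sequence $\nu\downarrow0$, define $U_\nu\in H^1$ by $\hat U_\nu=(\nu+\mathrm j\xi)^{-a}\hat v$. These functions vanish for $t<0$ and converge uniformly to $u$ on $[0,T]$. Put
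$$\Phi_\nu=\varphi(U_\nu),\qquad q_\nu=\sin\beta\,|\partial|U_\nu+\cos\beta\,\dot U_\nu.$$
Since $|\xi|\sin\beta+\mathrm j\xi\cos\beta=(\mathrm j\xi)^a(-\mathrm j\xi)^{1-a}$, we have $\hat q_\nu=(\mathrm j\xi)^a(\nu+\mathrm j\xi)^{-a}\hat q$. By dominated convergence,
$$|q_\nu-q|_{-1/2}\to0,\qquad|U_\nu|_{1/2}\to|q|_{-1/2}.$$
Moreover, $\|\dot U_\nu\|_2\le\|q\|_2$.

By (A.1),
$$\begin{aligned}D_\nu:=\int\langle\Phi_\nu,|\partial|U_\nu\rangle&=\frac1{2\pi}\iint\frac{\langle\Phi_\nu(t)-\Phi_\nu(s),U_\nu(t)-U_\nu(s)\rangle}{(t-s)^2}\,dt\,ds\\&\ge\max\{|U_\nu|_{1/2}^2,\ |\Phi_\nu|_{1/2}^2/\lambda\}.\end{aligned}$$
Lemma 6 gives
$$\int\langle\Phi_\nu,q_\nu\rangle\ge(\sin\beta-\cos\beta\tan(\delta/2))D_\nu\ge\sin\theta\,D_\nu.$$
The seminorms $|\Phi_\nu|_{1/2}\le\lambda|U_\nu|_{1/2}$ are bounded, so the left side tends to $\int_0^T\langle\varphi(u),q\rangle$.

Let $Q^2=|q|_\sigma^2+\limsup D_\nu$, and let $e=w+B(u)$ on $[0,T]$. Together with (A.2), we obtain
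$$\sin\theta\,Q^2\le\int_0^T\langle e-B(0),q\rangle. \tag{A.3}$$
We also have
$$\|\dot u\|_{L^2(0,T)}^2\le\|q\|_2^2\le|q|_\sigma^2+|q|_{-1/2}^2\le Q^2,\qquad\limsup|\Phi_\nu|_{1/2}^2\le\lambda Q^2. \tag{A.4}$$
Furthermore $\|Q\|_{\mathbb E}<\infty$. Indeed, $D_\nu\le\lambda|q|_{-1/2}^2$, and $q$ depends linearly on finitely many square-integrable values of $w$.

*The errors.* Let $\bar\Phi_k$ be the mean of $\varphi(u)$ over $I_k$. On $I_k$, write $e=e_1+e_2+e_3$, where
$$e_1=\varphi(u)-\bar\Phi_{k-1},\quad e_2=\bar\Phi_{k-1}-\varphi(u(\tau_k)),\quad e_3=(B-\tilde B)(u(\tau_k)).$$
Extend these functions by zero outside $[0,T]$.

Let $\Pi$ be averaging over the intervals $I_k$, and let $Z$ be the delay by $h$. For $0\le s\le1$ we have $|e^{\mathrm jt}-1|\le2|t|^s$, and therefore
$$\|(I-\Pi)f\|_2^2\le\frac1h\int_0^h\|f(\cdot+t)-f\|_2^2dt\le4h^{2s}|f|_s^2. \tag{A.5}$$
Apply $I-Z\Pi=(I-Z)+Z(I-\Pi)^2$ to $\Phi_\nu$ and pair with $f$. Bound the first term by its symbol, and the second by applying (A.5) to both factors. Since $\frac12+\sigma=\frac\gamma2\le1$, passing to the limit gives
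$$\Big|\int\langle e_1,f\rangle\Big|\le6(h^\gamma\lambda)^{1/2}Q\,|f|_\sigma$$
for every $f\in H^\sigma$ vanishing on $(T,\infty)$.

The successive values of $e_2$ are martingale differences. By (A.4) and (A.5), $\mathbb E\|e_2\|_2^2\le4h\lambda\,\mathbb EQ^2$. Their orthogonality gives
$$\mathbb E|e_2|_{-\sigma}^2\le\frac{\mathbb E\|e_2\|_2^2}{2\pi h}\int|\xi|^{-2\sigma}\min\{h,2/|\xi|\}^2d\xi\le\frac{Ch^\gamma\lambda}\theta\,\mathbb EQ^2,$$
where we used $1-2\sigma>\theta$.

Finally, $\|u(t)\|\le\sqrt T\,Q$ for $t\le T$. Hence
$$(\mathbb E\|e_3\|_2^2)^{1/2}\le\eta\sqrt T\,\big(r+\lambda\sqrt T\|Q\|_{\mathbb E}\big).$$

Put $R=6(h^\gamma\lambda)^{1/2}Q+|e_2|_{-\sigma}+\|e_3\|_2$. For the test functions above,
$$\Big|\int\langle e,f\rangle\Big|\le R\max\{|f|_\sigma,\|f\|_2\}. \tag{A.6}$$
With $c$ sufficiently small, impose
$$h^\gamma\lambda\le c\theta^3,\qquad\eta\le c\theta/(\lambda T). \tag{A.7}$$
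Then $\|R\|_{\mathbb E}\le\frac12\sin\theta\,\|Q\|_{\mathbb E}+r$.

By (A.4) and the Cauchy–Schwarz inequality,
$$\Big\|\int_0^Tq\Big\|^2\le\frac{Q^2}{2\pi}\int\min\{T,2/|\xi|\}^2\min\{|\xi|,1\}\,d\xi\le CQ^2\log T.$$
Thus (A.3) and (A.6) yield $\sin\theta\,Q\le R+Cr\sqrt{\log T}$. Consequently,
$$\|Q\|_{\mathbb E}+\|R\|_{\mathbb E}\le C\theta^{-1}r\sqrt{\log T}. \tag{A.8}$$

*The output.* Let $\psi(t)=\max\{0,\min\{1,t,T-t\}\}$. Put $X=\|\psi(u-x^\star)\|_2$ and $f=\psi^2(u-x^\star)$. By (A.4), both $|f|_\sigma$ and $\|f\|_2$ are at most $\|f\|_2+\|\dot f\|_2\le3X+Q$. By (A.1), (A.2) and (A.6),
$$X^2\le\int\langle B(u),f\rangle=\int\langle e-w,f\rangle\le(R+Q)(3X+Q).$$
Hence $X\le4(R+Q)$, and (A.8) gives
$$\|\hat x-x^\star\|_{\mathbb E}\le\|X\|_{\mathbb E}/\sqrt{T-2}\le C\theta^{-1}T^{-1/3}r.$$

Taking $T=\lceil C(\lambda_0/\theta)^3\rceil$ proves (8). Conditions (A.7) hold with $1/h\le C\lambda^p\theta^{-3}$ and $\eta=c_\delta\lambda^{-5}$. The number $T/h$ of steps then satisfies (6). ∎

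## Appendix B: Proof of Theorem 5

We use a fractional version of Nesterov's chain [24], repeated over the blocks as in [25]. Put $\gamma=1/p$ and
$$t(\omega)=-\omega(1-\omega^{-1})^\gamma=\sum_{k\le1}t_k\omega^k.$$
For $0<\phi<2\pi$,
$$t(e^{\mathrm j\phi})=(2\sin(\phi/2))^\gamma e^{\mathrm j(\phi-\pi)(1-\gamma/2)}.$$
Since $\pi(1-\gamma/2)=\delta/2$, the real Toeplitz operator $T=(t_{k-l})_{k,l\ge0}$ on square-summable sequences is $\delta$-sectorial and has norm at most $4$. Let $A=\mu I+\frac{\ell-\mu}4T$.

Choose $\rho\in(0,1)$ with $(1-\rho)^\gamma/\rho=4/(\kappa-1)$, and put $v=(\rho^k)_{k\ge0}$. For $k\ge1$,
$$(Av)_k=\rho^k\Big(\mu+\frac{\ell-\mu}4\,t(1/\rho)\Big)=0.$$
Thus $b=Av$ is supported on the first coordinate. The map $F_i(x)=Ax_i-b$ has the stated properties, and $x^\star=(v,\dots,v)$.

Since $t_k=0$ for $k>1$, after $k_i$ evaluations of block $i$ all its answers are supported on the first $k_i$ coordinates. Hence $\|x_i-v\|^2\ge\rho^{2k_i}\|v\|^2$. If $K$ is the expected total number of evaluations, Jensen's inequality gives $\varepsilon^2\ge\rho^{2K/n}$.

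Finally, $1-\rho\le(4/(\kappa-1))^p\le1/2$. Therefore $\log(1/\rho)\le2(1-\rho)\le9\kappa^{-p}$, which proves the bound. ∎
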